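# The Option Pricing Network of Width n: Exact Approximation Orders for Prices and Time Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many hidden units a shallow logistic network needs to approximate the Black–Scholes formula. On a bounded window that contains the strike and reaches expiry, the best $L^2$ error of $n$ units for the call price has exact order $n^{-5}$. For the time value, the decision function proposed by Qu and Wang, the order is $n^{-5}+|r-q|^3n^{-3/2}$, both on the window and on $\mathbb R^+\times[0,1]$. Here $r$ is the interest rate and $q$ the dividend yield. On $\mathbb R\times[0,1]$ the order is $n^{-5/2}+|r-q|^3n^{-3/2}$. No choice of activation functions improves these orders. Thus, when $r\ne q$, subtracting the intrinsic value lowers the exponent from $5$ to $3/2$. Subtracting a softplus instead removes this loss and is optimal among baselines that do not use the volatility.

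## I. Introduction

Hutchinson, Lo and Poggio [1] asked whether a network with one hidden layer can learn the Black–Scholes formula [2]. Their inputs are the moneyness $s$ (spot divided by strike) and the time to maturity $\tau$. Their output is the call price divided by the strike,

$$f(s,\tau)=se^{-q\tau}\mathsf N(d_1)-e^{-r\tau}\mathsf N(d_2),\qquad d_{1,2}=\frac{\log s+(r-q\pm\sigma^2/2)\tau}{\sigma\sqrt\tau},$$

where $\mathsf N$ is the normal distribution function. Qu and Wang [3] replaced $f$ by the time value

$$g=f-IV,\qquad IV(s,\tau)=(se^{-q\tau}-e^{-r\tau})^+ .$$

Extend both functions by zero to $s\le0$. Qu and Wang proved that logistic networks approximate $g$ in $L^2(\mathbb R\times[0,1])$, whereas every such network is at infinite distance from $f$. Their argument uses the Hahn–Banach theorem and gives no bound on the width.

We ask what this change of decision function costs in hidden units. There is reason to expect a cost. The price is singular only at the point $(1,0)$, while the time value also has a kink along the curve $s=e^{-(r-q)\tau}$.

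Let $\phi(x)=1/(1+e^{-x})$. Denote by $E_n(F;D)$ the distance in $L^2(D)$ from $F$ to the networks

$$\sum_{j=1}^n \alpha_j\,\phi(a_js+b_j\tau-\theta_j),$$

with no restriction on the weights. Denote by $E_n^*(F;D)$ the distance to the larger set $\mathcal R_n$ of ridge sums $\sum_{j=1}^n\psi_j(a_js+b_j\tau)$, where the unit vectors $(a_j,b_j)$ and the profiles $\psi_j\in L^2_{\rm loc}(\mathbb R)$ are arbitrary. We consider the domains

$$W=[s_0,s_1]\times[0,1]\quad(0<s_0<1<s_1),\qquad \Omega^+=\mathbb R^+\times[0,1],\qquad \Omega=\mathbb R\times[0,1].$$

Theorem VI.1 gives the following exact orders of $E_n$. The finite entries are also the exact orders of $E_n^*$. The infinite entries are the observation of [3].

| Domain | Price $f$ | Time value $g$ |
|---|---|---|
| $W$ | $n^{-5}$ | $n^{-5}+\lvert r-q\rvert^3n^{-3/2}$ |
| $\Omega^+$ | $\infty$ | $n^{-5}+\lvert r-q\rvert^3n^{-3/2}$ |
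| $\Omega$ | $\infty$ | $n^{-5/2}+\lvert r-q\rvert^3n^{-3/2}$ |

The term containing $r-q$ comes from the curvature of the kink. The other term comes from the singularity at expiry, and its exponent is large because that singularity lies on the boundary. We show that a bump of unit size on the flat boundary of a region of size $L$ costs about $\sqrt L$ logistic units, and that arbitrary ridge functions cannot do better.

Section II discusses earlier work. Section III decomposes $f$ and $g$ by frequency. Sections IV and V prove the upper and lower bounds. Section VI combines them and gives a better decision function.

**Notations**

| Symbol | Meaning |
|---|---|
| $b$, $\gamma(\tau)$ | $r-q$, $e^{-b\tau}$ |
| $\Gamma_b(\tau)$ | $\int_0^\tau(\tau-t)e^{-bt}dt$, so that $\gamma=1-b\tau+b^2\Gamma_b$ |
| $X,T$ | Rescaled moneyness and time |
| $V_L$ | $\{(X,T):0\le T\le L+\lvert X\rvert\}$ |
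| $Q_L$ | $[-L,L]\times[0,L]$ |
| $\chi$ | A smooth function, $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$ |
| $\widehat F(\xi)$ | $\int F(x)e^{-i\langle\xi, x\rangle}dx$ |

Throughout, $\sigma>0$ is fixed and $r,q$ range over a fixed bounded set. The constants $c,C>0$, and those implied by $\asymp$, may depend on $\sigma$, on this set and on $W$. They do not depend on $n$, $r$ or $q$.

## II. Related work

The density theorem of [3] was extended to $L^p(\mathbb R\times[0,1]^d)$ and to other activations in [4]. Rates on unbounded domains were obtained in weighted norms in [5], [6]. For option prices, Gonon [7] proved the rate $n^{-1/2}$ for shallow random feature networks, and [8], [9] treat deep networks. These works concern a fixed maturity and a bounded domain, and their aim is to control the dependence on the number of assets. We know of no earlier exact order for the surfaces $f$ and $g$.

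On bounded planar domains, Sobolev smoothness $k$ gives the rate $n^{-k/2}$ for logistic networks [10], with recent refinements in [11], [12]. It gives $n^{-k}$ for ridge sums [13]. The singularity at expiry limits $f$ and $g$ to $k\le5/4$, so these results yield exponents of at most $5/8$ and $5/4$.

The closest work is Oskolkov's study of individual functions on the disc [14], [15]. He showed that for radial functions $n$ ridge functions are essentially no better than polynomials of degree $n$. For harmonic functions they are almost as good as polynomials of degree $n^2$. Our curved kink behaves like his first case, and our boundary singularity like his second. Here the gain is obtained with a fixed activation, on unbounded domains, and with no loss in the order.

Several of our tools have known sources. Carr and Madan [16] used a Fourier transform of the time value. Derivatives of an activation are produced by finite differences in [10], and sigmoids are related to rational approximation in [17]. Ridge expansions of curved singularities appear in [18]. Killing a ridge sum one direction at a time is classical [19]. The Radon transform of polynomials on a disc is treated in [20], and dimension counts based on it appear in [13].

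## III. Frequency behavior of the Black–Scholes formula

In this section Fourier transforms are taken in $s$ only. Let $B$ be a Brownian motion and put $Y_\tau=\exp(\sigma B_\tau-(b+\sigma^2/2)\tau)$. Then $\mathbb EY_\tau=\gamma(\tau)$ and $\partial_sf=e^{-q\tau}\mathsf N(d_1)=e^{-q\tau}\mathbb P(Y_\tau\le s)$. Hence, for all real $s$,

$$f=e^{-q\tau}\,\mathbb E(s-Y_\tau)^+,\qquad IV=e^{-q\tau}(s-\gamma(\tau))^+. \tag{1}$$

It follows that $0\le e^{q\tau}g\le\mathbb E(|Y_\tau-\gamma|-|s-\gamma|)^+$, so $g(\cdot,\tau)\in L^1\cap L^2$. Differentiating (1) twice in $s$ gives

$$\widehat g(\xi,\tau)=e^{-q\tau}\xi^{-2}\big(e^{-i\xi\gamma(\tau)}-\mathbb Ee^{-i\xi Y_\tau}\big). \tag{2}$$

For $0<\delta\le1$, set $Z_T=(Y_{\delta^2T}-1)/\delta$ and $\Phi_\delta(\xi,T)=\mathbb Ee^{-i\xi Z_T}$.

**Lemma III.1.** *The following bounds hold uniformly in $\delta$.*

1. *For $1/2\le|\xi|\le2$, $0\le T\le2\delta^{-2}$ and all $j,k,N$, we have $|\partial_\xi^j\partial_T^k\Phi_\delta|\le C_{j,k,N}(1+T)^{-N}$.*
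2. *For all real $\xi$, we have $\int_0^{\delta^{-2}}|\partial_T\Phi_\delta|^2dT\le C(1+\xi^2)$.*

*Proof.* Let $\tau=\delta^2T\in(0,2]$. Write $\bar Y=(Y_\tau-1)/\sqrt\tau$ as $v(z)$, where $z=B_\tau/\sqrt\tau$ is standard normal. The functions $v$ and $1/v'$, and each of their derivatives, are bounded by $Ce^{C|z|}$ uniformly in $\tau$. Repeated integration by parts in the Gaussian integral gives

$$|\mathbb E[\bar Y^me^{-iu\bar Y}]|\le C_{m,N}(1+|u|)^{-N}. \tag{3}$$

The generator of $Y$ is $\frac12\sigma^2y^2\partial_y^2-by\partial_y$, so Itô's formula gives

$$\partial_T\Phi_\delta=\mathbb E\big[(-\tfrac12\sigma^2\xi^2Y_\tau^2+ib\delta\xi Y_\tau)e^{-i\xi Z_T}\big].$$

By iteration, every derivative of $\Phi_\delta$ has the form $\mathbb E[P(\delta,\xi,Y_\tau,Z_T)e^{-i\xi Z_T}]$, where $P$ is a polynomial with bounded coefficients. Substitute $Z_T=\sqrt T\,\bar Y$ and $Y_\tau=1+\sqrt\tau\,\bar Y$, and use (3) with $u=\xi\sqrt T$. This proves part 1. It also gives $|\partial_T\Phi_\delta|\le C(\xi^2+|\xi|)(1+\xi^2T)^{-1}$, which implies part 2. ∎

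An *amplitude* is a smooth function of $\xi$ and a time variable that vanishes unless $1/2\le|\xi|\le2$. Choose an even smooth $\eta$, supported in this range, with $\sum_{j\in\mathbb Z}\eta(2^{-j}\xi)=1$ for $\xi\neq0$. Put $A_0(\xi,\tau)=\eta(\xi)e^{-q\tau}/(2\pi\xi^2)$ and

$$
\begin{aligned}
g_j&=\frac{2^j}{2\pi}\int\eta(\xi)\,\widehat g(2^j\xi,\tau)\,e^{i\xi2^js}d\xi &&(j\le0),\\
g_j&=2^{-j}\int A_0(\xi,\tau)\,e^{i\xi2^j(s-\gamma(\tau))}d\xi &&(j\ge1),\\
f_j&=-2^{-j}\int A_0(\xi,\tau)\,\Phi_{2^{-j}}(\xi,4^j\tau)\,e^{i\xi2^j(s-1)}d\xi &&(j\ge1).
\end{aligned}
$$

**Proposition III.2.** *In $L^2(\Omega)$ we have $g=\sum_{j\in\mathbb Z}g_j+\sum_{j\ge1}f_j$. Each derivative of the amplitudes $\eta(\xi)\widehat g(2^j\xi,\tau)$, $j\le0$, is bounded uniformly in $j$. The function $f-\sum_{j\ge1}f_j$ is smooth on $W$, with bounds uniform in $r,q$.*

*Proof.* The expansion follows from (2) and Plancherel's theorem. The bracket in (2) is smooth on $[-2,2]\times[0,1]$ by Itô's formula. It vanishes to second order at $\xi=0$ because $\mathbb EY_\tau=\gamma(\tau)$. So $\widehat g$ is smooth on this rectangle. This proves the second claim and shows that $\sum_{j\le0}g_j$ is smooth.

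Finally, $IV+\sum_{j\ge1}g_j=e^{-q\tau}\psi(s-\gamma(\tau))$ for a fixed function $\psi$. The transform of $\psi''$ is $1-\sum_{j\ge1}\eta(2^{-j}\xi)$, which has compact support, so $\psi$ is smooth. Adding these two smooth functions gives $f-\sum_{j\ge1}f_j$. ∎

## IV. Upper bounds for logistic networks

We use the following facts freely. Both $E_n$ and $E_n^*$ satisfy $E_{n+m}(F+G)\le E_n(F)+E_m(G)$, with $E_0(F)=\|F\|$. Both classes of approximants are invariant under invertible affine changes of variables. We may allow complex outer weights, since real parts can be taken at the end.

If $\ell$ is a real affine function and $e^{-|\ell|}\in L^2(D)$, then

$$E_{k+1}(F;D)=0\quad\text{for all }F\in\operatorname{span}\{\phi'(\ell),\dots,\phi^{(k)}(\ell)\}. \tag{4}$$

Indeed, the difference quotients formed from $\phi(\ell+jh)$, $0\le j\le k$, converge as $h\to0$ and are dominated by $Ce^{-|\ell|}$.

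Constants in this section depend on an amplitude only through the bounds on its derivatives. We extend amplitudes past the ends of a time interval by Seeley's extension operator [21], which preserves such bounds up to constants.

**Lemma IV.1.** *For every $N$ there is a Schwartz seminorm $p_N$ with the following property. Given a Schwartz function $\psi$ on $\mathbb R$ and an integer $t\ge1$, some linear combination $u$ of $\phi^{(j)}(x/\sqrt t)$, $1\le j\le t+1$, satisfies $\|\psi-u\|_{H^1(\mathbb R)}\le p_N(\psi)t^{-N}$.*

*Proof.* Put $v=\phi(x/\sqrt t)$. The combinations in question are exactly the functions $v(1-v)P(v)$ with $\deg P\le t$. Replacing $\psi$ by $\psi(x)\chi(x/\sqrt t)$ causes an error $O(t^{-N})$.

Write the truncated function as $v(1-v)w(v)$. Then $w$ is supported in a fixed compact subset of $(0,1)$, and $\|w\|_{C^k}\le C_kt^{k/2}\|\psi\|_{C^k}$. Jackson's theorem, applied to $w'$, provides $P$ with $\|w-P\|_{C^1[0,1]}\le C_kt^{1-k/2}\|\psi\|_{C^k}$. The resulting error in $H^1(\mathbb R)$ is at most $Ct^{1/4}$ times this. Take $k$ large. ∎

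The next lemma treats the functions $g_j$.

**Lemma IV.2.** *Let $A$ be an amplitude on $\mathbb R\times[0,1]$, let $\Lambda\ge0$, and let*

$$F(x,\tau)=\int A(\xi,\tau)e^{i\xi(x-\Lambda\Gamma_b(\tau))}d\xi.$$

*Then $E_n(F;\Omega)\le C_N(1+n/\max(1,\Lambda))^{-N}$ for all $n\ge0$ and all $N$.*

*Proof.* Write $\Gamma=\Gamma_b$. If $\Lambda<1$, absorb $e^{i\xi(1-\Lambda)\Gamma}$ into $A$. We may therefore assume $\Lambda\ge1$. Extend $A$ so that it is supported in $-1\le\tau\le2$, and set

$$I_m(\xi)=\int A(\xi,\tau)e^{-i\xi(\Lambda\Gamma(\tau)-m\tau)}d\tau,\qquad m\in\mathbb Z .$$

Periodizing $Ae^{-i\xi\Lambda\Gamma}$ in $\tau$, with period $2\pi/|\xi|>2$, does not change it on $[0,1]$. For any real numbers $c_m$, its Fourier series gives

$$F=\sum_m\psi_m'(x-m\tau-c_m)\ \text{ on }\Omega,\qquad \widehat{\psi_m}(\xi)=-i\operatorname{sgn}(\xi)\,e^{i\xi c_m}I_m(\xi). \tag{5}$$

Suppose $m=\Lambda\Gamma'(\tau_m)$ for some $\tau_m\in[-2,3]$, and take $c_m=\Lambda\Gamma(\tau_m)-m\tau_m$. Since $\Gamma''\ge c$ on $[-2,3]$, the equation $|\xi|(\Lambda\Gamma(\tau)-m\tau-c_m)=\Lambda y^2$ defines a uniformly smooth increasing change of variable. It turns $e^{i\xi c_m}I_m$ into $\int\tilde A(\xi,y)e^{\mp i\Lambda y^2}dy$. By van der Corput's lemma, this integral and each of its $\xi$-derivatives are $O(\Lambda^{-1/2})$.

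For all other $m$, we have $|\Lambda\Gamma'-m|\ge c(\Lambda+|m|)$ on $[-1,2]$. We then take $c_m=0$ and integrate by parts. In both cases every Schwartz seminorm $p$ satisfies

$$p(\psi_m)\le C_{p,N}\Lambda^{-1/2}(1+|m|/\Lambda)^{-N-1}. \tag{6}$$

The terms of (5) are almost orthogonal. More precisely, for any $u_m\in H^1(\mathbb R)$,

$$\Big\|\sum_mu_m'(x-m\tau)\Big\|_{L^2(\Omega)}^2\le C\sum_m\|u_m\|_{H^1}^2. \tag{7}$$

To see this, integrate over the plane with the weight $\chi(\tau)$. The inner product of terms $m\ne m'$ is

$$\frac1{2\pi}\int\xi^2\,\widehat\chi((m-m')\xi)\,\widehat{u_m}\,\overline{\widehat{u_{m'}}}\,d\xi .$$

Its modulus is at most $C|m-m'|^{-2}\|u_m\|_2\|u_{m'}\|_2$, and (7) follows by summation.

Now fix an integer $t\ge1$. Discard the terms of (5) with $|m|>t\Lambda$, and apply Lemma IV.1 to the remaining $\psi_m$. By (4), the derivative of each approximant needs $t+3$ units, so at most $12t^2\Lambda$ units are used. By (6) and (7), the error is at most $C_Nt^{-N}$. Since $N$ is arbitrary and $\|F\|_{L^2(\Omega)}\le C$, the lemma follows. ∎

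The main step is to approximate a ridge function with a *complex* direction on $V_L$ by about $\sqrt L$ real units. We do this by placing it close to a holomorphic family of functions whose members along one arc are real logistic ridge functions.

**Lemma IV.3.** *Let $k\ge4$ be an integer, $u\ge4$ and $L\ge1$. Let $a,x_0\in[-u,u]$ and $\zeta=1/u+ia$. Then*

$$F(X,T)=(1+\zeta T-i(X+x_0))^{-k-1}$$

*satisfies $E_n(F;V_L)\le C_ku^{-k}$ for $n\ge(k+1)\lceil u^9\sqrt L\rceil$.*

*Proof.* *Step 1: the family.* Put

$$H=u^{12}L,\quad\lambda=1+\frac Hu,\quad y=\frac{Ha}{\lambda+1},\quad\alpha_0=1-iy,\quad\beta_0=\lambda(1+iy),\quad\rho=\sqrt{\lambda(1+y^2)}.$$

Then $\alpha_0\beta_0=\rho^2$, $\beta_0-\alpha_0=H\zeta$, $|y|\le u^2$, $|\alpha_0|\le\rho$, and

$$\sqrt{H/u}\le\rho\le u^8\sqrt L\le H^{2/3}\le H/8. \tag{8}$$

Take $X+x_0-y$ as the new variable $X$. This maps $V_L$ into $V:=V_{H/4}$. For $\operatorname{Re}\alpha>0$, write $\beta=\rho^2/\alpha$, $p=\operatorname{Re}\alpha$, $p'=\operatorname{Re}\beta$ and $t=T/H$. Define

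$$\ell_m=(m+1-t)\alpha+(m+t)\beta-iX,\qquad U_\alpha=\sum_{m\in\mathbb Z}\ell_m^{-k-1}.$$

At $\alpha=\alpha_0$, the term $m=0$ is $F$.

If $|\alpha|=\rho$, then $\beta=\bar\alpha$ and $\ell_m=(2m+1)p-ix'$, where $x'=X-(1-2t)\operatorname{Im}\alpha$ is real. The partial fraction expansion

$$\phi^{(k)}(z)=(-1)^kk!\sum_{m\in\mathbb Z}(z+(2m+1)\pi i)^{-k-1}$$

shows that $U_\alpha$ is a multiple of $\phi^{(k)}(\pi x'/p)$. By (8), $|\partial_Tx'|\le1/4$. Hence $e^{-\pi|x'|/p}\in L^2(V)$, and (4) gives

$$E_{k+1}(U_\alpha;V)=0\qquad(|\alpha|=\rho). \tag{9}$$

*Step 2: bounds when $p,p'\ge1/8$.* Let $V'=V\cap\{t\le1/2\}$. On $V'$ we have $\operatorname{Re}\ell_0\ge p/2+tp'$, and $|\operatorname{Re}\ell_m|\ge|m|p'/2$ for $m\ne0$. Integrating first in $X$ gives

$$\|\ell_0^{-k-1}\|_{L^2(V')}\le C_k\sqrt{H/p'}\;p^{-k},\qquad\sum_{m\ne0}\|\ell_m^{-k-1}\|_{L^2(V')}\le C_k\sqrt{H/p'}\;p'^{-k}. \tag{10}$$

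Here $H/p'=H|\alpha|^2/(\rho^2p)\le8u|\alpha|^2$.

On $V\setminus V'$ we have $|X|\ge T/2\ge H/4$. The points $\ell_m$ lie on a line in $\mathbb C$, with spacing $|\alpha+\beta|\ge1/4$. With $\theta=\arg\alpha$, the distance from this line to the origin is

$$d=\frac{|\operatorname{Im}(\ell_0\,\overline{(\alpha+\beta)})|}{|\alpha+\beta|}=\frac{\cos\theta\,\big|(|\alpha|+|\beta|)X+4\rho^2(t-\frac12)\sin\theta\big|}{|\alpha+\beta|}.$$

We have $|\alpha|+|\beta|\ge\max(2\rho,|\alpha+\beta|)$ and $\cos\theta=\sqrt{pp'}/\rho\ge1/(8\rho)$. By (8),

$$d\ge\cos\theta\,(|X|-2\rho t)\ge\frac{|X|}{16\rho}\ge1.$$

Thus $\sum_m|\ell_m|^{-k-1}\le C_k(\rho/|X|)^k$, and

$$\Big\|\sum_m|\ell_m|^{-k-1}\Big\|_{L^2(V\setminus V')}\le C_k\rho^kH^{1-k}\le C_kH^{1-k/3}\le C_ku^{-k}. \tag{11}$$

At $\alpha_0$ we have $p=1$ and $p'=\lambda\ge H^{11/12}$. Therefore (10) and (11) give

$$\|U_\alpha/\alpha\|_{L^2(V)}\le C_k\sqrt u,\qquad\|U_{\alpha_0}-F\|_{L^2(V)}\le C_ku^{-k}. \tag{12}$$

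The pointwise bounds also show that the series converges locally uniformly in $(\alpha,X,T)$. Together with (12), this shows that $\alpha\mapsto\langle U_\alpha,h\rangle$ is holomorphic on $\{p,p'>1/8\}$ for each $h\in L^2(V)$.

*Step 3: analytic continuation.* Write $\alpha=\rho(1-\omega)/(1+\omega)$ and $R_0=1-1/(4\rho)$. On the disc $|\omega|<R_0$ we have $p,p'\ge\rho(1-|\omega|)/2>1/8$. Imaginary values of $\omega$ give $|\alpha|=\rho$. The point $\omega_0$ corresponding to $\alpha_0$ satisfies

$$1-|\omega_0|^2=\frac{4\rho}{|\rho+\alpha_0|^2}\ge\frac1\rho,$$

so $|\omega_0|\le1-1/(2\rho)\le R_0^2$.

Let $J=\lceil u^9\sqrt L\rceil\ge u\rho$. Choose distinct imaginary points $\omega_1,\dots,\omega_J$ in the disc, and let $S$ be the span of the corresponding functions $U_\alpha$. If $h\perp S$ is a unit vector, then $\langle U_\alpha/\alpha,h\rangle$ vanishes at these points and is bounded by $C_k\sqrt u$. Divide by the Blaschke product, apply the maximum principle, and take the supremum over $h$. We obtain

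$$\operatorname{dist}(U_{\alpha_0},S)\le C_k|\alpha_0|\sqrt u\,\prod_{j=1}^J\Big|\frac{R_0(\omega_0-\omega_j)}{R_0^2-\bar\omega_j\omega_0}\Big|.$$

Use (9), and let all the $\omega_j$ tend to $0$. This gives

$$E_{(k+1)J}(U_{\alpha_0};V)\le C_ku^{5/2}R_0^J\le C_ku^{5/2}e^{-u/4}.$$

The second estimate in (12) completes the proof. ∎

**Lemma IV.4.** *Let $A$ be an amplitude on $\mathbb R\times[0,\infty)$ which, with all its derivatives, is $O((1+T)^{-N})$ for every $N$. Let $F(X,T)=\int A(\xi,T)e^{i\xi X}d\xi$. Then*

$$E_n(F;V_L)\le C_N(1+n/\sqrt L)^{-N}$$

*for all $L\ge1$, $n\ge0$ and $N$.*

*Proof.* By splitting $A$ and conjugating one part, we may assume that $A$ is supported in $\xi>0$. Extend it so that it vanishes for $T\le-1$. For $k\ge4$ and $u\ge4$, set

$$w(\xi,v)=\xi^ke^{-\xi-v/u},\qquad G(\xi,v)=\frac{\chi(v/u)\,A(\xi,v/\xi)}{w(\xi,v)}.$$

The function $G$ is supported in $[1/2,2]\times[-2,2u]$, and its Schwartz seminorms are bounded uniformly in $u$.

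Periodize $G$ with period $2\pi u^2$ in both variables. Its Fourier series is $\sum\kappa_{a,x_0}e^{i(x_0\xi-av)}$, where $(a,x_0)\in u^{-2}\mathbb Z^2$ and

$$|\kappa_{a,x_0}|\le C_{k,N}\,u^{-4}(1+|a|+|x_0|)^{-N}.$$

In particular $\sum|\kappa_{a,x_0}|\le C_k$. Let $G_u$ be the sum of the $O(u^6)$ terms with $|a|,|x_0|\le u$, and define

$$F_u=\int_0^\infty(wG_u)(\xi,\xi T)\,e^{i\xi X}d\xi=k!\sum_{|a|,|x_0|\le u}\kappa_{a,x_0}\big(1+(1/u+ia)T-i(X+x_0)\big)^{-k-1}.$$

Plancherel's theorem gives

$$\|F-F_u\|_{L^2(T\ge0)}^2=2\pi\iint_{\xi,v>0}|A(\xi,v/\xi)-wG_u|^2\,\frac{d\xi\,dv}\xi .$$

Three errors contribute to this integral, and each is $O(u^{-N})$ for every $N$.

- The cutoff $\chi$ changes $A$ only where $v\ge u$, and $A$ decays rapidly there.
- The other periodic copies of $G$ meet the quadrant only where $\max(\xi,v)\ge u^2$. The norm of $w$ on that set is exponentially small in $u$.
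- The discarded Fourier terms are uniformly $O(u^{-N})$ for every $N$, while the norm of $w$ is $O(\sqrt u)$.

Apply Lemma IV.3 to each term of $F_u$. We get $E_n(F;V_L)\le C_ku^{-k}$ for $n\ge C_ku^{15}\sqrt L$. Since $k$ is arbitrary and $\|F\|_{L^2(T\ge0)}\le C$, the lemma follows. ∎

**Proposition IV.5.** *For $n\ge1$,*

$$E_n(g;\Omega)\le C(n^{-5/2}+|b|^3n^{-3/2}),\qquad E_n(g;\Omega^+)\le C(n^{-5}+|b|^3n^{-3/2}),\qquad E_n(f;W)\le Cn^{-5}.$$

*Proof.* We first record a summation rule. Let $a,\nu>0$, $M_j\ge1$ and $M_{j+1}\ge\sqrt2M_j$. Then

$$E_m(F_j)\le C_N\,a\,M_j^{-\nu}(1+m/M_j)^{-N}\ \text{ for all }j,m,N\quad\Longrightarrow\quad E_n\Big(\sum_jF_j\Big)\le Can^{-\nu}. \tag{13}$$

To prove this, give $\lfloor\sqrt{nM_j}\rfloor$ units to $F_j$ if $M_j\le n$, and none otherwise. This uses $O(n)$ units. For $N>2\nu$ the errors sum to $O(an^{-\nu})$. Rescaling $n$ by a constant gives (13).

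For $f_j$, use the variables $X=2^j(s-1)$ and $T=4^j\tau$, and multiply the amplitude by $\chi(4^{-j}T)$. By Lemma III.1, the hypotheses of Lemma IV.4 hold for $2^jf_j$, uniformly in $j$. The image of $\Omega$ lies in $V_{4^j}$.

The image of $\Omega^+$ lies in $\{X>-2^j,\ T\ge0\}$, which the shear $X'=X+T$ maps into $V_{2^j}$. The shear multiplies the amplitude by $e^{-i\xi T}$, and this preserves the hypotheses. Taking the Jacobian into account, we find

$$E_m(f_j;\Omega)\le C_N2^{-5j/2}(1+m/2^j)^{-N},\qquad E_m(f_j;\Omega^+)\le C_N2^{-5j/2}(1+m/2^{j/2})^{-N}.$$

By (13), $\sum f_j$ has error $O(n^{-5/2})$ on $\Omega$ and $O(n^{-5})$ on $\Omega^+$.

For $g_j$ we use Lemma IV.2. If $j\le0$, take $x=2^js$ and $\Lambda=0$. If $j\ge1$, take $x=2^j(s-1+b\tau)$ and $\Lambda=\Lambda_j:=2^jb^2$. For $j\ge1$ with $\Lambda_j\ge1$, we obtain

$$E_m(g_j;\Omega)\le C_N2^{-3j/2}(1+m/\Lambda_j)^{-N}=C_N|b|^3\Lambda_j^{-3/2}(1+m/\Lambda_j)^{-N}.$$

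By (13), these terms contribute $O(|b|^3n^{-3/2})$. Every other $g_j$ satisfies $E_m(g_j;\Omega)\le C2^{-|j|/2}(1+m)^{-5}$. Give it $\lfloor n/(3(1+|j|)^2)\rfloor$ units. This uses at most $n$ units in all, with total error $O(n^{-5})$. Proposition III.2 now gives both bounds for $g$.

Finally, Mhaskar's theorem [10] gives $E_n(F;W)\le C_k\|F\|_{C^k(W)}n^{-k/2}$ for every positive integer $k$. Applying it with $k=10$ to $f-\sum f_j$ gives the bound for $f$. ∎

## V. Lower bounds for ridge sums

We first show that the count $\sqrt L$ in Lemma IV.4 cannot be reduced.

**Lemma V.1.** *Let $h_0\in L^2(\mathbb R^2)$ have bounded support in $\{T\ge0\}$, and let $\epsilon>0$. There is $K$ with the following property. If $n\ge1$, $L\ge Kn^2$ and $R\in\mathcal R_n$, then some $h$ supported in $Q_L$ satisfies $\|h-h_0\|_2\le\epsilon$ and $\int hR=0$.*

*Proof.* Let $M(p)=\int_0^13(1-t)^2e^{-pt}dt$. We claim that

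$$|M(p)|\le6/|p|,\qquad|1-M(p)|\le1\qquad(\operatorname{Re}p\ge0). \tag{14}$$

The first bound follows by integration by parts. Since $|M|\le1$ on the half-plane, the maximum principle reduces the second to $p=iz$ with $z$ real. There $M=x+iy$, where

$$x=\frac6{z^2}\Big(1-\frac{\sin z}z\Big)\ge1-\frac{z^2}{20},\qquad y=-\frac3z\Big(1-\frac{2(1-\cos z)}{z^2}\Big).$$

We need $y^2\le x(2-x)$. If $x\ge1/2$, this follows from $|M|\le1$. Otherwise $|z|>\pi$, and we use $y^2\le9/z^2$. For $|z|\le2\pi$ we have $x\ge6/z^2$ and $2-x\ge3/2$. For $|z|>2\pi$ we have $5/z^2\le x\le1/5$. Both cases give $x(2-x)\ge9/z^2$, which proves (14).

The $j$th summand of $R$ is constant along a vector $v_j=(v_{j1},v_{j2})$. Choose it with $v_{j2}\ge0$ and $|v_j|=L/(2n)$. Let $\mu_j$ be the image of the probability measure $3(1-t)^2dt$ on $[0,1]$ under $t\mapsto tv_j$. With $\delta_0$ the unit mass at the origin, set

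$$h=h_0*(\delta_0-\mu_1)*\dots*(\delta_0-\mu_n).$$

The $j$th factor makes $h$ annihilate the $j$th summand, so $\int hR=0$. If $K$ is large, $h_0$ is supported in $Q_{L/2}$, and hence $h$ is supported in $Q_L$.

The two-dimensional Fourier transform is $\widehat h=\Theta\,\widehat{h_0}$, where

$$\Theta(\xi,\omega)=\prod_{j=1}^n\big(1-M(iv_{j1}\xi+iv_{j2}\omega)\big).$$

Fix a real $\xi\ne0$. By (14), $\Theta$ is holomorphic and bounded by $1$ for $\operatorname{Im}\omega\le0$. At $\omega=-i|\xi|$, each argument of $M$ has modulus $|\xi|L/(2n)$. Therefore $|1-\Theta(\xi,-i|\xi|)|\le12n^2/(L|\xi|)$.

Since $|1-\Theta|^2\le2\operatorname{Re}(1-\Theta)$, the Poisson formula gives

$$\int_{\mathbb R}|1-\Theta(\xi,\omega)|^2\frac{\xi^2}{\xi^2+\omega^2}\,d\omega\le\frac{24\pi n^2}L\le\frac{24\pi}K.$$

Thus $\Theta\to1$ in $L^2$ on each compact subset of $\{\xi\ne0\}$ as $K\to\infty$, uniformly in $n,L,R$. Also $|1-\Theta|\le2$ and $\widehat{h_0}\in L^2\cap L^\infty$. It follows that $\|h-h_0\|_2\to0$ uniformly. ∎

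**Proposition V.2.** *Let $F$ be $f$, $g$, or $f-f_{\sigma'}$, where $f_{\sigma'}$ is the price with another fixed volatility $\sigma'>0$. Then*

$$E_n^*(F;\Omega)\ge cn^{-5/2},\qquad E_n^*(F;W)\ge cn^{-5}.$$

*Proof.* Fix a real $\kappa\in C_c^\infty(-1,1)$ with integral $1$. For a function $G(s,\tau)$, define

$$\mathcal D_\delta G(X,T)=\frac1\delta\int\kappa''(x)\Big[G(1+\delta(X-x),\delta^2t)\Big]_{t=T}^{t=T+1}dx.$$

This operator maps $\mathcal R_n$ into itself. By (1),

$$\mathcal D_\delta f=\Big[e^{-q\delta^2t}\,\mathbb E\kappa(X-Z_t)\Big]_{t=T}^{t=T+1},\qquad\mathcal D_\delta IV=\Big[e^{-q\delta^2t}\kappa(X-\mathbb EZ_t)\Big]_{t=T}^{t=T+1}.$$

Consider these functions on $\mathbb R\times[0,\delta^{-2}-1]$. The first is bounded in $L^2$ uniformly in $\delta$, by Plancherel's theorem and part 2 of Lemma III.1. For the second, $|\partial_t\mathbb EZ_t|\le C\delta$ gives $\|\mathcal D_\delta IV(\cdot,T)\|_2\le C\delta$. Hence $\|\mathcal D_\delta F\|_2\le C_0$ on this strip.

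Let $\delta\to0$. Then $\mathcal D_\delta IV\to0$, and by Brownian scaling $\mathcal D_\delta f$ tends to

$$P_\sigma(X,T)=\mathbb E\kappa(X-\sigma B_{T+1})-\mathbb E\kappa(X-\sigma B_T).$$

Both limits are locally uniform in $(X,T)$ and uniform in $r,q$. The transform of $P_\sigma$ in $X$ is

$$\widehat\kappa(\xi)\,(e^{-\sigma^2\xi^2/2}-1)\,e^{-\sigma^2\xi^2T/2}.$$

Thus $P_\sigma\ne0$ and $P_\sigma\ne P_{\sigma'}$, so in all three cases $\mathcal D_\delta F$ has a nonzero limit. We can therefore fix $h_0\in L^2$, with bounded support in $\{T\ge0\}$, such that $\int h_0\,\mathcal D_\delta F\ge1$ for all small $\delta$.

Apply Lemma V.1 with $\epsilon=1/(2C_0)$ and $L=Kn^2$. Put

$$\delta=(L+1)^{-1/2}\ \text{ if }D=\Omega,\qquad\delta=\frac{\min(1-s_0,\,s_1-1)}{L+1}\ \text{ if }D=W.$$

After enlarging $K$, this $\delta$ is small enough for every $n\ge1$. The map $(X,T)\mapsto(1+\delta X,\delta^2T)$ sends $Q_{L+1}$ into $D$. Given $R\in\mathcal R_n$, take the function $h$ that the lemma associates with $\mathcal D_\delta R$. Then

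$$\frac12\le\Big|\int h\,\mathcal D_\delta F\Big|=\Big|\int h\,\mathcal D_\delta(F-R)\Big|\le C\delta^{-5/2}\|F-R\|_{L^2(D)}.$$

Since $\delta\asymp n^{-1}$ for $\Omega$ and $\delta\asymp n^{-2}$ for $W$, the proposition follows. ∎

It remains to measure the cost of the curved kink.

**Proposition V.3.** *For $n\ge1$, we have $E_n^*(IV;W)\ge c|b|^3n^{-3/2}$.*

*Proof.* *Step 1: normalization.* Assume $b\ne0$. For a small fixed $\tau_0>0$, put $\beta=b\tau_0$ and

$$\tau=\tau_0(1+t),\qquad s=e^{-\beta}(1-\beta t+\beta^2x).$$

We can choose $\tau_0$, independently of $r,q$, so that $|\beta|\le1$ and the square $Q=[-1,1]^2$ is mapped into $W$. The Jacobian is $\tau_0e^{-\beta}\beta^2$. Moreover $IV=e^{-\beta-q\tau_0}\beta^2F$, where

$$F(x,t)=e^{-q\tau_0t}(x-\Gamma(t))^+,\qquad\Gamma=\Gamma_\beta.$$

It therefore suffices to prove $E_n^*(F;Q)\ge cn^{-3/2}$. Note that $\Gamma'(0)=0$, $\Gamma''=e^{-\beta t}$, and $0\le\Gamma(t)\le t^2$ on $[-1,1]$.

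*Step 2: a large space of test functions.* Let $\mathbb D$ be the disc of radius $1/4$ about the origin. Fix $\chi_2\in C_c^\infty(\mathbb D)$ equal to $1$ on $[-1/8,1/8]^2$. For a large integer $\lambda$, let $\mathcal X\subset L^2(\mathbb R^2)$ be the span of

$$\chi_2(z)e^{i\langle\nu,z\rangle},\qquad\nu\in8\pi\mathbb Z^2,\quad|\nu-(\lambda,0)|\le\lambda/50.$$

These functions are orthogonal on $[-1/8,1/8]^2$. Hence $\dim\mathcal X\ge c\lambda^2$, and the coefficients of a unit vector $w\in\mathcal X$ have $\ell^2$ norm at most $4$. Let $\Delta$ be the disc of radius $\lambda/25$ about $(\lambda,0)$. For such $w$, the rapid decay of $\widehat{\chi_2}$ gives

$$|\widehat w(\zeta)|\le C_N(\lambda+|\zeta|)^{-N}\qquad(\zeta\notin\Delta). \tag{15}$$

The distribution $\mu=\partial_x^2F$ is the measure $e^{-q\tau_0t}dt$ on the curve $x=\Gamma(t)$. Put $\mu_0=\chi(8t)\mu$ and $\mu_1=(\chi(t)-\chi(8t))\mu$. For $(\xi,\omega)\in\Delta$ we have $|\omega|\le\xi/24$. So the phase $\xi\Gamma(t)+\omega t$ has exactly one critical point, which is nondegenerate and lies in $|t|<1/16$.

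On $\Delta$, stationary phase gives $|\widehat{\mu_0}|\ge c\lambda^{-1/2}$, and integration by parts gives $|\widehat{\mu_1}|\le C\lambda^{-1}$. The function $\mu_0*w$ is supported in $Q'=[-1/2,1/2]^2$, and $F*\partial_x^2w=(\mu_0+\mu_1)*w$ on $Q'$. By (15) and Plancherel's theorem,

$$\|F*\partial_x^2w\|_{L^2(Q')}\ge c\lambda^{-1/2}\|w\|\qquad(w\in\mathcal X).$$

*Step 3: passage to polynomials.* Write $\zeta=(\xi,\omega)$. Define a linear map $w\mapsto P_w$ by setting $P_w=0$ outside $\mathbb D$ and

$$P_w(z)=-\frac1{4\pi^2}\int_\Delta\xi^2\,\widehat w(\zeta)\sum_{j=0}^\lambda\frac{(i\langle\zeta,z\rangle)^j}{j!}\,d\zeta\qquad(z\in\mathbb D).$$

Here $|\langle\zeta,z\rangle|\le0.26\lambda$. The Taylor remainder is therefore at most $(0.26e)^{\lambda+1}$, and $0.26e<1$. Together with (15), this gives $\|P_w-\partial_x^2w\|_2\le C\lambda^{-1}\|w\|$. Consequently, for large $\lambda$,

$$\|P_w\|_2\le C\lambda^2\|w\|,\qquad\|F*P_w\|_{L^2(Q')}\ge c\lambda^{-1/2}\|w\|. \tag{16}$$

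*Step 4: counting dimensions.* Fix a direction, and consider the chord of $\mathbb D$ in that direction at signed distance $p$ from the origin. The integral of $P_w$ over this chord is $\sqrt{1/16-p^2}$ times a polynomial in $p$ of degree at most $\lambda$. So $\lambda+1$ linear conditions on $w$ make all these integrals vanish.

Given $R\in\mathcal R_n$, we therefore have $R*P_w=0$ on a subspace of $\mathcal X$ of codimension at most $n(\lambda+1)$. Take $\lambda=Kn$, with $K$ a large fixed integer. The subspace then has an orthonormal basis $w_1,\dots,w_d$ with $d\ge c\lambda^2$.

For each $z\in Q'$, the functional $w\mapsto((F-R)*P_w)(z)$ has norm at most $C\lambda^2\|F-R\|_{L^2(Q)}$. Bessel's inequality and (16) give

$$c\lambda\le\sum_{j=1}^d\|F*P_{w_j}\|_{L^2(Q')}^2=\int_{Q'}\sum_{j=1}^d|(F-R)*P_{w_j}|^2\le C\lambda^4\|F-R\|_{L^2(Q)}^2.$$

Hence $\|F-R\|_{L^2(Q)}\ge cn^{-3/2}$. ∎

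## VI. Exact approximation theorem

**Theorem VI.1.** *For all $n\ge1$, uniformly for bounded $r$ and $q$,*

$$
\begin{aligned}
E_n(f;W)&\asymp n^{-5},\\
E_n(g;W)\asymp E_n(g;\Omega^+)&\asymp n^{-5}+|r-q|^3n^{-3/2},\\
E_n(g;\Omega)&\asymp n^{-5/2}+|r-q|^3n^{-3/2}.
\end{aligned}
$$

*The same estimates hold with $E_n^*$ in place of $E_n$.*

*Proof.* Since $E_n^*\le E_n$, Proposition IV.5 gives all the upper bounds. Proposition V.2 gives the lower bounds $n^{-5}$ and $n^{-5/2}$. In particular,

$$E_n^*(f;W)\le Cn^{-5}\le CE_n^*(g;W).$$

By Proposition V.3,

$$c|b|^3n^{-3/2}\le E_{2n}^*(IV;W)\le E_n^*(f;W)+E_n^*(g;W)\le CE_n^*(g;W).$$

The remaining lower bounds follow from $W\subset\Omega^+\subset\Omega$. ∎

The theorem suggests keeping the growth of the intrinsic value and discarding its kink. Define the softplus time value on $\Omega$ by

$$\tilde g(s,\tau)=f(s,\tau)-e^{-q\tau}\log\big(1+e^{s-\gamma(\tau)}\big).$$

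Like $IV$, the subtracted term can be computed without knowing $\sigma$.

**Corollary VI.2.** *For all $r,q$ in the fixed bounded set,*

$$E_n(\tilde g;\Omega^+)\le Cn^{-5},\qquad E_n(\tilde g;\Omega)\le Cn^{-5/2}.$$

*No baseline improves these orders for two volatilities at once. Precisely, if $\sigma'\ne\sigma$, there is $c>0$ such that every measurable function $G$ satisfies*

$$E_n^*(f-G;D)+E_n^*(f_{\sigma'}-G;D)\ge\begin{cases}cn^{-5},&D=W\text{ or }\Omega^+,\\ cn^{-5/2},&D=\Omega.\end{cases}$$

*Proof.* The second derivative of $\log(1+e^x)$ is $\phi'$. Hence the transform of $\tilde g$ is given by (2), with $e^{-i\xi\gamma}$ multiplied by $\widehat{\phi'}(\xi)$. This factor is an even Schwartz function equal to $1$ at the origin.

In the decomposition of Section III, the terms $f_j$ are therefore unchanged, and the terms with $j\le0$ obey the same bounds. For $j\ge1$, the amplitude of $g_j$ gains the factor $\widehat{\phi'}(2^j\xi)$. On the support of the amplitude, this factor and each of its derivatives are $O(2^{-Nj})$ for every $N$. Lemma IV.2 bounds the error of $m$ units for the new term by $C_N2^{-5j}(1+m/2^j)^{-N}$. By (13), these terms contribute $O(n^{-5})$. The upper bounds now follow as in Proposition IV.5.

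For the second claim, the left side is at least $E_{2n}^*(f-f_{\sigma'};D)$, and Proposition V.2 applies. ∎

## VII. Conclusion

We have determined, up to constants, the width needed for the decision functions of [1] and [3].

- On a bounded window reaching expiry, the Black–Scholes price needs of order $\epsilon^{-1/5}$ logistic units for an $L^2$ error $\epsilon$.
- For fixed $r\ne q$, the time value needs of order $\epsilon^{-2/3}$ units on each of the three domains.
- The softplus time value is square integrable and restores the width $\epsilon^{-1/5}$ on all of $\mathbb R^+\times[0,1]$.
- None of these orders can be improved by another activation, even one chosen separately for each unit.

These results concern best approximation with unrestricted weights. Our constructions use nearly coincident units, whose outer weights can be very large. They make no prediction about training, and they do not conflict with the four-unit experiments of [3]. We have not determined the exact orders under a bound on the weights.
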